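# Number of Splitting Sweeps in Augmented Lagrangian Methods for the Optimal Control of Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bergounioux's split augmented Lagrangian algorithm for the relaxed optimal control of the obstacle problem, with an arbitrary closed convex control set. The multipliers are updated with step $\rho$ after $k$ Gauss–Seidel sweeps. Consider a stationary point where the nonconvex constraint has a positive multiplier and a second-order condition holds, with growth constant $\kappa$ in the control. We prove stability and local convergence of the states and controls if $k>\rho/(4\kappa)$ and the penalty parameter exceeds a dimension-independent bound. For $\kappa$ below the control cost, finite-dimensional examples show that the constant $4$ is optimal. If the multiplier lies below an explicit level, a truncated form of the algorithm reaches the global solution from every starting point, under explicit conditions on the parameters.

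**Key Words:** Optimal control, obstacle problem, augmented Lagrangian, Gauss–Seidel splitting, nonconvex constraints.

## 1 Introduction

In Ref. 1, Bergounioux relaxes the complementarity condition of the obstacle problem to the bilinear constraint $(y,\xi)\le\alpha$. The algorithm she recommends, called A2′, replaces each minimization of the augmented Lagrangian by a few sweeps over the state, the reaction and the control. Their number is tuned by experiment: she reports that extra sweeps remove oscillations and that finer grids require more of them. Her convergence analysis, based on Ito and Kunisch (Ref. 2), concerns the unsplit method with an inactive bilinear constraint.

We ask how many sweeps are needed when this constraint is active. It is not clear that any fixed number works in function space, since the Hessian of the augmented Lagrangian is not coercive in the reaction.

Splitting loops go back to Fortin and Glowinski (Ref. 3). With three blocks and one sweep, the method may diverge even on convex problems (Refs. 4–5). On such problems it converges for small penalties when one block is strongly convex (Refs. 6–7), and for all penalties when the last block is an unconstrained least-squares term (Ref. 8). Fixed numbers of sweeps are studied in finite dimension by Cipolla and Gondzio (Ref. 9), for strongly convex quadratic programs, and by Hours and Jones (Ref. 10), for nonconvex programs. Both use a convergence rate for the inner loop.

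Our argument uses no such rate. It combines the usual distance estimate of the convex theory with the decrease of the augmented Lagrangian, a device used for instance in Refs. 8 and 11. The global result also uses the convexity of the Lagrangian for small multipliers, an idea found in Ahmad Ali, Deckelnick and Hinze (Ref. 12).

Section 2 recalls the problem and the algorithm, and Section 3 gives the basic estimates. The convergence theorems are proved in Section 4. Section 5 shows that the local condition on $k$ is sharp and that varying $k$ can destroy stability.

## 2 Problem Setting

Let $H=L^2(\Omega)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $A$ be the coercive second-order elliptic operator of Ref. 1, an isomorphism from $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$ onto $H$. Fix $\lambda_1>0$ such that
$$(Ay,y)\ge\lambda_1\|y\|^2 .$$
Except in Corollary 4.1, we also allow discrete problems, where $H$ is Euclidean and $A$ is any matrix with this property.

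Let $\nu,\alpha,R>0$ and $f,z_d\in H$, and let $U_{ad}\subset H$ be nonempty, closed and convex. Set
$$K=\{y\in D(A)\mid y\ge0\},\quad V_{ad}=\{\xi\in H\mid \xi\ge0,\ \|\xi\|\le R\},\quad X=K\times U_{ad}\times V_{ad}.$$
For $x=(y,v,\xi)$, set
$$J(x)=\tfrac12\|y-z_d\|^2+\tfrac\nu2\|v\|^2,\qquad e(x)=Ay-v-f-\xi,\qquad g(x)=(y,\xi)-\alpha .$$
The relaxed problem is
$$\min\{J(x)\mid x\in X,\ e(x)=0,\ g(x)\le0\}.\tag{$\mathcal P_\alpha$}$$

We call $(x^*,q^*,r^*)\in X\times H\times\mathbb R_+$ a *stationary point* if $x^*$ is feasible, $r^*g(x^*)=0$, and
$$J'(x^*)h+(q^*,e'h)+r^*g'(x^*)h\ge0\qquad\text{for all }h\in X-x^*.\tag{2.1}$$
This is the optimality system of Ref. 1, Theorem 2.2. For $h=(h_y,h_v,h_\xi)$, let
$$Q_s(h)=\|h_y\|^2+\nu\|h_v\|^2+2s(h_y,h_\xi).$$
Since $J$ and $g$ are quadratic, (2.1) gives
$$J(x)+(q^*,e(x))+r^*g(x)\ge J(x^*)+\tfrac12Q_{r^*}(x-x^*)\qquad\text{for }x\in X.\tag{2.2}$$
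From $h_\xi=Ah_y-h_v-e'h$ we also get
$$(h_y,h_\xi)\ge\lambda_1\|h_y\|^2-\|h_y\|\,\|h_v+e'h\|.\tag{2.3}$$

For $c>0$ and $\bar r\in\,]0,+\infty]$, define
$$\Psi(t,r)=\max_{0\le s\le\bar r}\Big[st-\frac{(s-r)^2}{2c}\Big],\qquad \mathcal L(x,q,r)=J(x)+(q,e(x))+\frac c2\|e(x)\|^2+\Psi(g(x),r).$$
For $t=g(x)$, the maximizer $s$ is the projection of $r+cg(x)$ onto $[0,\bar r]$. The function $\Psi$ is convex in $t$, with $c$-Lipschitz derivative $s$. It is concave in $r$, with derivative $(s-r)/c$. We write
$$E=\big(e(x),\,(s-r)/c\big)\in H\times\mathbb R,$$
and denote the scalar product and norm of $H\times\mathbb R$ by $\langle\cdot,\cdot\rangle$ and $|\cdot|$.

**Algorithm A($\bar r$)**

- Step 1. Choose $c,\rho>0$, an integer $k\ge1$, and $(x,q,r)\in X\times H\times\mathbb R_+$.
- Step 2. Perform $k$ sweeps. A sweep minimizes $\mathcal L$ over $y\in K$, then over $\xi\in V_{ad}$, then over $v\in U_{ad}$, always using the latest values of the other variables.
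- Step 3. Replace $(q,r)$ by $(q,r)+\rho E$ and return to Step 2.

Each subproblem is strongly convex and has a unique solution. Algorithm A($\infty$) is Algorithm A2′ of Ref. 1 with $k_n\equiv k$ and $\rho_1=\rho_2=\rho$, the control step being the exact minimization described in its Remark 4.1.

A stationary point is *stable* if the iterates $(x_n,q_n,r_n)$ remain in any prescribed neighborhood of it when started close enough. The state is measured in the norm $\|Ay\|$. We say that $x_n$ *converges to* $x^*$ if
$$\sum_n\big(\|y_n-y^*\|^2+\|v_n-v^*\|^2+\|e(x_n)\|^2\big)<\infty.\tag{2.4}$$
In that case $Ay_n$ is bounded, because $\|\xi_n\|\le R$. Hence $y_n\to y^*$ strongly in $H_0^1(\Omega)$ and $\xi_n\to\xi^*$ weakly in $H$.

## 3 Estimates for the Splitting Loop

Fix a stationary point with $r^*\le\bar r$, and set
$$h=x-x^*,\qquad \Lambda=(q-q^*,r-r^*),\qquad L(x)=\mathcal L(x,q,r)-J(x^*).$$
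Within one iteration, $x^0$ is the initial point and $x^j$ is the result of sweep $j$. We put $D=L(x^0)-L(x^k)$. The symbol $\Delta$ denotes the change of a quantity over Steps 2 and 3 together.

**Lemma 3.1** *For $x\in X$,*
$$L(x)\ge\tfrac12Q_{r^*}(h)+\langle\Lambda,E\rangle+\tfrac c2|E|^2.\tag{3.1}$$
*Moreover, with $E$ evaluated at $x^k$,*
$$\frac1{2\rho}\Delta|\Lambda|^2=\langle\Lambda,E\rangle+\frac\rho2|E|^2,\qquad \Delta L\le\rho|E|^2-D.\tag{3.2}$$

*Proof* - The function maximized in the definition of $\Psi$ is strongly concave, so
$$\Psi(g,r)\ge r^*g+\frac1{2c}\big[(s-r^*)^2-(r-r^*)^2\big].$$
With (2.2), this gives (3.1). Relations (3.2) follow from Step 3 and the concavity of $\mathcal L$ in $(q,r)$, its gradient being $E$. □

**Lemma 3.2** *Let a sweep lead from $x'\in X$ to $x$, and let $d=x-x'$. Let $\tilde s$ and $s$ be the maximizers after the state step and at the end of the sweep. Then*
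$$L(x')-L(x)\ge\frac c2\big(\|Ad_y\|^2+\|d_\xi\|^2+\|d_v\|^2\big)+\frac{(s-\tilde s)^2}{2c},\tag{3.3}$$
*and, with $e=e(x)$,*
$$L(x)+\tfrac12Q_s(h)+\tfrac c2\|e\|^2+G+c(d_\xi,h_\xi)+c(d_\xi+d_v,e+h_v)\le(s\xi-\tilde s\xi',h_y),\tag{3.4}$$
*where $G=\Psi(g(x^*),r)-\Psi(g(x),r)-s\,[g(x^*)-g(x)]\ge0$.*

*Proof* - Expand each subproblem around its minimizer. The first-order term is nonnegative, and $\frac c2\|e\|^2$ supplies the three squares in (3.3). In the reaction step, $\Psi$ supplies at least $(s-\tilde s)^2/(2c)$, because it is convex with $c$-Lipschitz derivative.

Next, test the three optimality conditions with $y^*$, $\xi^*$ and $v^*$:
$$\begin{aligned}
(y-z_d+\tilde s\xi',h_y)+(q+c(e+d_\xi+d_v),Ah_y)&\le0,\\
(sy-q-c(e+d_v),h_\xi)&\le0,\\
(\nu v-q-ce,h_v)&\le0.
\end{aligned}$$
Adding them and using $Ah_y=e+h_v+h_\xi$, we obtain
$$L'(x)h\le-c(d_\xi,h_\xi)-c(d_\xi+d_v,e+h_v)+(s\xi-\tilde s\xi',h_y).$$
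On the other hand,
$$L(x)-L'(x)h+\tfrac12Q_s(h)+\tfrac c2\|e\|^2+G=L(x^*)=\Psi(g(x^*),r)\le0 .$$
These two relations give (3.4). □

## 4 Convergence of the Algorithms

### 4.1 Active Constraint: Local Convergence

Let $Bh=(e'h,\,g'(x^*)h)$, and let $T$ be the linear span of $U_{ad}-U_{ad}$. We assume that there are $\kappa,\kappa_0>0$ and $c_0\ge0$ such that
$$Q_{r^*}(h)+c_0|Bh|^2\ge\kappa\|h_v\|^2+\kappa_0\|h_y\|^2\qquad\text{for all }h\in D(A)\times T\times H.\tag{$\mathcal S$}$$

**Remark 4.1** By (2.3), condition $(\mathcal S)$ holds for some $\kappa_0,c_0$ whenever
$$0<\kappa<\nu-\frac{(r^*)^2}{1+2r^*\lambda_1}.$$
In the continuous problem, no positive multiple of $\|h_\xi\|^2$ can be added on the right of $(\mathcal S)$. Indeed, the left side tends to zero along $h=(A^{-1}\xi_n,0,\xi_n)$ if $\xi_n$ is a weakly null sequence of unit vectors.

**Theorem 4.1** *Let $(x^*,q^*,r^*)$ be a stationary point with $r^*>0$ that satisfies $(\mathcal S)$, and let*
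$$k>\frac{\rho}{4\kappa}.\tag{4.1}$$
*There is $c_*$ such that, for every $c\ge c_*$, this point is stable for Algorithm A($\infty$), and $x_n$ converges to $x^*$ from all sufficiently close starting points. The number $c_*$ depends only on $\rho,k,\kappa,\kappa_0,c_0,\lambda_1,r^*$ and an upper bound for $\|y^*\|+\|\xi^*\|$.*

*Proof* - Fix $\theta\in\,]0,1[$ with $4k\kappa\theta^2>\rho$, and let $c\ge c_0+1$. The letter $C$ denotes constants that depend only on the quantities listed in the statement. In particular, they do not depend on $c$.

We work in a neighborhood $\mathcal U$ of the stationary point, which may depend on $c$, where
$$r>0,\qquad r+cg>0,\qquad |s-r^*|\le1,\qquad c(\|h_y\|+\|h_\xi\|)\le1 .$$
There we have $s=r+cg$ and $G=\frac c2g^2$. With $p=(h_y,h_\xi)$, we also have $E=(e,g)=Bh+(0,p)$.

(i) *Growth.* Let $P=Q_{r^*}(h)+(c_0+1)|Bh|^2$. By $(\mathcal S)$,
$$P\ge\kappa\|h_v\|^2+\kappa_0\|h_y\|^2+|Bh|^2 .$$
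The definition of $P$ gives $2r^*p\le P$, and (2.3) gives $-p\le CP$. Thus $|p|\le CP$. Furthermore,
$$Q_s(h)-Q_{r^*}(h)=2(s-r^*)p,\qquad |E|^2-|Bh|^2=(2g-p)p,$$
and the factors multiplying $p$ vanish at the stationary point. After shrinking $\mathcal U$, we therefore have, for both $t=r^*$ and $t=s$,
$$Q_t(h)+c|E|^2\ge \mathcal N(x):=\theta\kappa\|h_v\|^2+\theta\kappa_0\|h_y\|^2+(c-c_0-1)|E|^2.\tag{4.2}$$

(ii) *One iteration.* Suppose that all intermediate points of the iteration lie in $\mathcal U$. In each sweep,
$$s-\tilde s=c(y,d_\xi),\qquad (\xi^*,h_y)=g-p-(y^*,h_\xi),\qquad c|p|\le\|h_y\| .$$
The right side of (3.4) thus satisfies
$$\begin{aligned}
s(d_\xi,h_y)+c(y,d_\xi)(\xi',h_y)&\le c(y^*,d_\xi)(\xi^*,h_y)+C\|d_\xi\|\|h_y\|\\
&\le-c(y^*,d_\xi)(y^*,h_\xi)+C\|d_\xi\|\,(c|g|+\|h_y\|).
\end{aligned}$$
Set $W_0(x)=\|h_\xi\|^2+(y^*,h_\xi)^2$. From (3.4), (4.2) and the convexity of $W_0$, we get
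$$L(x)+\tfrac12\mathcal N(x)+\tfrac c2[W_0(x)-W_0(x')]+c(d_\xi+d_v,h_v)\le C(\|d_\xi\|+\|d_v\|)(c|E|+\|h_y\|).\tag{4.3}$$

From now on, $h$, $e$, $E$ and $\mathcal N$ refer to the end point $x^k$. By (3.3), (3.1) and (4.2), every sweep satisfies
$$L(x^j)\ge L(x^k)\ge\langle\Lambda,E\rangle+\tfrac12\mathcal N .$$
Let $Z=\sqrt{cD}$. By (3.3), the quantities $Ay$, $y$, $v$, $\xi$ and $E$ vary by at most $CZ/c$ within the loop. Average (4.3) over the $k$ sweeps, and replace the intermediate values of $h_y,h_v,E$ by their end values. This yields
$$\langle\Lambda,E\rangle+\mathcal N+\frac c{2k}\Delta W_0+\frac ck(\Delta\xi+\Delta v,h_v)\le\mathcal R,\tag{4.4}$$
where $\mathcal R$ denotes a remainder of the form
$$\mathcal R=CZ|E|+\frac Cc\,Z\,(\|h_y\|+\|h_v\|+Z).$$

To obtain the sharp constant, we share the last term on the left of (4.4) between the state step and the reaction step:
$$\Delta\xi+\Delta v=\tfrac12(\Delta\xi+A\Delta y)+\tfrac12(\Delta v-\Delta e).$$
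By (3.3) and the Cauchy–Schwarz inequality for $2k$ terms,
$$\|\Delta\xi+A\Delta y\|\le2\sqrt k\,Z/c .$$
We also have
$$(\Delta v,h_v)\ge\tfrac12\Delta\|h_v\|^2,\qquad(\Delta e,h_v)=\Delta(e,h_v)-(e-\Delta e,\Delta v),$$
and $c\,|(e-\Delta e,\Delta v)|$ is bounded by a remainder $\mathcal R$. With $W=W_0+\frac12\|h_v\|^2-(e,h_v)$, we conclude that
$$\langle\Lambda,E\rangle+\mathcal N+\frac c{2k}\Delta W\le\frac{Z\|h_v\|}{\sqrt k}+\mathcal R.\tag{4.5}$$

(iii) *A Lyapunov function.* Define
$$V=\frac1{2\rho}|\Lambda|^2+\frac c{2k}W+\frac{\theta c}{\rho}L .$$
Relations (3.2) and (4.5) give
$$\Delta V\le-\Big[\theta\kappa\|h_v\|^2-\frac{Z\|h_v\|}{\sqrt k}+\frac\theta\rho Z^2\Big]-\theta\kappa_0\|h_y\|^2-\Big[(1-\theta)c-c_0-1-\frac\rho2\Big]|E|^2+\mathcal R .$$
The first bracket is positive definite in $(\|h_v\|,Z)$, since $4k\kappa\theta^2>\rho$. For $c$ beyond a bound depending only on the listed quantities, Young's inequality absorbs $\mathcal R$. Thus, for some $\mu>0$,
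$$\Delta V\le-\mu\big(\|h_y\|^2+\|h_v\|^2+|E|^2\big).\tag{4.6}$$

At any point of $\mathcal U$, we have $W\ge\|h_\xi\|^2-\frac12|E|^2$. Together with (3.1) and (4.2), this gives
$$V\ge\frac{|\Lambda+\theta cE|^2}{2\rho}+\Big[\frac{\theta c}{2\rho}\big((1-\theta)c-c_0-1\big)-\frac c{4k}\Big]|E|^2+\frac{\theta^2c\kappa}{2\rho}\|h_v\|^2+\frac c{2k}\|h_\xi\|^2 .$$
Choose $c_*$ so that this bracket is also positive for $c\ge c_*$. Since $Ah_y=e+h_v+h_\xi$, the function $V$ then dominates a positive multiple of the squared distance to the stationary point. It is also continuous and vanishes at that point.

(iv) *Conclusion.* By (2.1) and strong convexity, the result $y$ of a state step satisfies
$$c\|A(y-y^*)\|^2\le\big[\partial_y\mathcal L(x^*,q^*,r^*)-\partial_y\mathcal L(y^*,v,\xi,q,r)\big](y-y^*).$$
So this step fixes the stationary point and is continuous there. The same holds for the other steps. Hence an iteration started in a sufficiently small ball $\mathcal U'\subset\mathcal U$ stays in $\mathcal U$, and (4.6) applies to it. If the initial value of $V$ is small enough, the lower bound on $V$ places the next iterate in $\mathcal U'$ again. Induction proves stability, and summing (4.6) proves (2.4). □

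**Remark 4.2** If $g(x^*)<0$, then $s=0$ near the stationary point. The variable $r$ is multiplied by $1-\rho/c$ at each iteration and does not affect the others. The proof then applies with the scalar constraint deleted and $W_0=\|h_\xi\|^2$. It gives the same conclusion with $\kappa=\nu$.

### 4.2 Global Convergence

A finite value of $\bar r$ keeps the effective multiplier $s$ in a range where the augmented Lagrangian is convex.

**Theorem 4.2** *Let $(x^*,q^*,r^*)$ be a stationary point with $r^*\le\bar r$. Assume that $m=\bar r/\lambda_1$ satisfies $m<\min(\nu,c-\rho)$. Set*
$$w=\frac{c-m-\rho}{4\rho},\qquad M=\frac{2c}{\nu-m}+\frac{2c}{c-m}+\frac{\bar r^2}{c}+cR^2,$$
*and let $k\ge M/w$. Then $x^*$ is the unique global solution of $(\mathcal P_\alpha)$, and the iterates $x_n$ of Algorithm A($\bar r$) converge to $x^*$ from every starting point.*

*These iterates coincide with those of Algorithm A($\infty$) if, at the starting point,*
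$$V:=\frac1{2\rho}|\Lambda|^2+\frac c{2k}\|h_\xi\|^2+wL<\frac w{2c}(\bar r-r^*)^2.\tag{4.7}$$

*Proof* - By (2.3), $(h_y,h_\xi)\ge-(\|h_v\|^2+\|e\|^2)/(2\lambda_1)$. So, for $0\le s\le\bar r$,
$$Q_s(h)\ge\|h_y\|^2+(\nu-m)\|h_v\|^2-m\|e\|^2.\tag{4.8}$$
With (2.2), this shows that $x^*$ is the unique global solution.

The right side of (3.4) is at most $(\bar r\|d_\xi\|+R|s-\tilde s|)\|h_y\|$. Using (4.8), Young's inequality and then (3.3), we obtain for each sweep
$$\begin{aligned}
L(x)+\frac c2\big(\|h_\xi\|^2-\|h'_\xi\|^2\big)&\le\frac{c^2}2\Big(\frac1{\nu-m}+\frac1{c-m}\Big)\|d_\xi+d_v\|^2+\frac12\big(\bar r\|d_\xi\|+R|s-\tilde s|\big)^2\\
&\le M\,[L(x')-L(x)],
\end{aligned}$$
where $h'=x'-x^*$. Averaging over the loop gives
$$L(x^k)+\frac c{2k}\Delta\|h_\xi\|^2\le \frac Mk D\le wD .$$
Together with (3.1), (3.2) and (4.8), this yields
$$\Delta V\le-\tfrac12\|h_y\|^2-\tfrac12(\nu-m)\|h_v\|^2-w\rho|E|^2.\tag{4.9}$$

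At any intermediate point $x$ of the loop, (3.1) and (4.8) give
$$L(x^0)\ge L(x)\ge\frac{(s-r^*)^2}{2c}-\frac{|\Lambda|^2}{2(c-m)} .$$
Since $w\rho<c-m$, the value of $V$ at the start of the loop is at least $w(s-r^*)^2/(2c)$. In particular $V\ge0$, and summing (4.9) proves (2.4).

Under (4.7), the same bound shows that $s<\bar r$ at every intermediate point. The subproblems of the two algorithms then have the same optimality conditions at the computed points. They are strongly convex, so their solutions agree, and so do the multiplier updates. □

The condition on $r^*$ can be deduced from the data. We write $z_d^+=\max(z_d,0)$.

**Corollary 4.1** *Suppose that the continuous problem has a stationary point with $\|\xi^*\|<R$, and that*
$$\|z_d^+\|^2<4\alpha\nu^2\lambda_1^3.\tag{4.10}$$
*Choose $\bar r>0$ with $\|z_d^+\|/(2\sqrt{\alpha\lambda_1})\le\bar r<\nu\lambda_1$. Then Theorem 4.2 applies for all $c>\rho+\bar r/\lambda_1$ and $k\ge M/w$.*

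*Proof* - We must show that $r^*\le\bar r$, so assume $r^*>0$. Let $\tilde y$ solve the obstacle problem with control $v^*$, and let $\tilde\xi$ be its reaction. It is classical that $\tilde y\in H^2(\Omega)$ and that $\tilde y$ lies below every nonnegative supersolution (Ref. 13). Thus $u=y^*-\tilde y\ge0$ and $Au=\xi^*-\tilde\xi$.

Since $\|\xi^*\|<R$, a small positive multiple of $(-u,0,-Au)$ is admissible in (2.1). Expanding $(\tilde y,\tilde\xi)=0$ gives $(u,\xi^*)+(y^*,Au)=\alpha+(Au,u)$. Therefore
$$2r^*\sqrt{\alpha\lambda_1}\,\|u\|\le r^*[\alpha+(Au,u)]\le(z_d-y^*,u)\le\|z_d^+\|\,\|u\| .$$
Here $u\neq0$, because $(y^*,\xi^*)=\alpha>0$. The bound follows. □

Condition (4.10) involves neither $f$ nor $U_{ad}$. For the data tested in Ref. 1, we have $\nu=100$, $\lambda_1=2\pi^2$ and $\|z_d^+\|^2=25/252$, so it holds for all $\alpha\ge4\cdot10^{-10}$.

## 5 Examples of Instability

**Theorem 5.1** *Let $0<\kappa<\nu$ and $1\le k<\rho/(4\kappa)$. There are $r^*,\kappa_0,c_0>0$ with the following property. For every $c>0$, some finite-dimensional problem $(\mathcal P_\alpha)$ with $\lambda_1=1$ has a stationary point $(x^*,q^*,r^*)$ that satisfies $(\mathcal S)$ and $\|y^*\|+\|\xi^*\|\le3$, and is unstable for Algorithm A($\infty$).*

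All the quantities on which $c_*$ depends are fixed here. Hence the constant $4$ in Theorem 4.1 cannot be increased.

*Proof* - (i) *A problem in three variables.* Choose $\kappa_1\in\,]\kappa,\nu[$ and $\phi\in\,]0,\pi/2[$ such that
$$\rho\cos^2\phi>4k\kappa_1,\tag{5.1}$$
and define $r^*$ by $\nu-\frac14(2r^*-1)\sin^2\phi=\kappa_1$. Consider
$$\min\ \tfrac12(\nu b^2+y_o^2)+r^*y_o\xi_o\qquad\text{subject to}\qquad y_o+b\sin\phi-\xi_o=0,\quad y_o+\xi_o=0.\tag{5.2}$$
The two constraints are independent, and on the feasible line the cost equals $\kappa_1b^2/2$.

(ii) *The data.* Let $A_0=\operatorname{tridiag}(-1,2,-1)$ be of order $N\ge2$, and let $\mathbf 1_i$ denote the basis vectors of $\mathbb R^N$. Let $\mathbf n$ be the unit vector along $(1,2,\dots,N)$. Since $A_0\mathbf n$ is a multiple of $\mathbf 1_N$, the matrix $A_0$ maps $\{y_N=0\}$ onto $\mathbf n^\perp$. Define a unit vector $\mathbf t\perp\mathbf n$, an angle $\varepsilon\in\,]0,\pi/4[$ and a vector $\ell$ by
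$$\mathbf 1_1=\mathbf t\cos2\varepsilon+\mathbf n\sin2\varepsilon,\qquad \ell=\mathbf t\cos\varepsilon+\mathbf n\sin\varepsilon .$$
Thus $\ell$ bisects the angle between $\mathbf 1_1$ and $\mathbf n^\perp$, and $\varepsilon\to0$ as $N\to\infty$.

On $H=\mathbb R^N\times\mathbb R$, take a small $\tau>0$ and set
$$A=\operatorname{diag}(\tau^{-1}A_0,1),\qquad\psi=(\ell\cos\phi;\ \sin\phi),\qquad U_{ad}=\mathbb R\psi,$$
$$y^*=(\tau^2,\dots,\tau^2,0;\ 1),\qquad\xi^*=(\tau\mathbf 1_1;\ 1),\qquad q^*=r^*y^*-(0,1,\dots,1;\ 0).$$
Complete the data by
$$v^*=(q^*,\psi)\psi/\nu,\qquad f=Ay^*-v^*-\xi^*,\qquad z_d=y^*+Aq^*+r^*\xi^*-(\mathbf 1_N;0),$$
with $\alpha=(y^*,\xi^*)$ and any $R\ge3$. Then $(x^*,q^*,r^*)$ is stationary, and every active sign constraint has a positive multiplier. For small $\tau$ we may take $\lambda_1=1$, and $\|y^*\|+\|\xi^*\|\le3$.

(iii) *Condition $(\mathcal S)$.* Write $h_y=(\bar y;y_o)$, $h_\xi=(\bar\xi;\xi_o)$, $h_v=-b\psi$ and $e'h=(\bar e;e_o)$. Since $\kappa_1>\kappa$, there are $c_2,\kappa_2>0$, independent of $N$ and $\tau$, such that
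$$y_o^2+2r^*y_o\xi_o+(\nu-\kappa)b^2+c_2\big[e_o^2+(y_o+\xi_o)^2\big]\ge\kappa_2(y_o^2+b^2).$$
For fixed $N$, inequality (2.3) applied to $\tau^{-1}A_0$ gives
$$(\bar y,\bar\xi)\ge-O(\tau)(b^2+\|\bar e\|^2).$$
Eliminating $\bar\xi$ also gives
$$|g'(x^*)h-(y_o+\xi_o)|\le O(\tau)(\|\bar y\|+|b|+\|\bar e\|).$$
Hence $(\mathcal S)$ holds for small $\tau$, with $c_0=2c_2$ and $\kappa_0=\min(1/2,\kappa_2)$.

(iv) *The linearized iteration.* Near the stationary point the active sets of the subproblems do not change, so one iteration is a smooth map. Its derivative is the $k$-sweep method for minimizing $\frac12Q_{r^*}(h)$ subject to $Bh=0$, over
$$\bar y_N=0,\qquad\bar\xi=-a\mathbf 1_1,\qquad h_v=-b\psi .$$
Use $u=\tau^{-1}A_0\bar y\in\mathbf n^\perp$ as a variable and let $\tau\to0$. The derivative converges to the $k$-sweep method for (5.2) with the additional constraint
$$u+a\mathbf 1_1+b\,\ell\cos\phi=0 .$$

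Let $c\beta$ be the $\mathbf n$-component of the multiplier of this constraint. After the step in $u$, the residual plus $1/c$ times the multiplier equals $\sigma\mathbf n$, where
$$\sigma=\beta+a\sin2\varepsilon+b\cos\phi\sin\varepsilon .$$
The step in $a$ is therefore
$$a\leftarrow a-\sigma\sin2\varepsilon.\tag{5.3}$$
The steps in $y_o$ and $\xi_o$ minimize the augmented Lagrangian of (5.2). The step in $b$, started from $b'$, minimizes the same function plus
$$\tfrac c2\cos^2\phi\,(b-b')^2-Fb,\qquad F=c\,\sigma\cos\phi\,\sin\varepsilon\cos2\varepsilon .$$
After $k$ sweeps,
$$\beta\leftarrow\beta+\frac\rho c\,(a\sin2\varepsilon+b\cos\phi\sin\varepsilon).\tag{5.4}$$

Let $z\in\mathbb R^4$ collect $b$, $\xi_o$ and the two multipliers of (5.2). We have obtained a closed linear recursion for $(a,\beta,z)$. Its matrix is analytic in $\varepsilon$ and has the form $\operatorname{diag}(I_2,S)$ at $\varepsilon=0$.

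The number $1$ is not an eigenvalue of $S$. Indeed, at a fixed point both residuals of (5.2) vanish at the end of the loop. A second loop ends where it starts, whereas any nontrivial step would strictly lower the augmented Lagrangian. So a fixed point solves the optimality system of (5.2), and is zero.

Consequently, for small $\varepsilon$ there is an invariant plane, which is a graph over $(a,\beta)$ and depends analytically on $\varepsilon$. On this plane $z=O(\varepsilon)$. The invariance equation shows that, to first order, $z$ is the fixed point corresponding to the constant force $F=c\varepsilon\beta\cos\phi$. This fixed point is the stationary point of (5.2) with $-Fb$ added to the cost, so
$$b=c\varepsilon\beta\cos\phi/\kappa_1+O(\varepsilon^2).$$
By (5.3) and (5.4), one iteration acts on the plane as
$$a^+=(1-4k\varepsilon^2)a-2k\varepsilon\beta+O(\varepsilon^3),\qquad\beta^+=\Big(1+\frac{\rho\cos^2\phi}{\kappa_1}\varepsilon^2\Big)\beta+\frac{2\rho}c\,\varepsilon a^++O(\varepsilon^3).$$
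The determinant of this map is
$$1+\Big(\frac{\rho\cos^2\phi}{\kappa_1}-4k\Big)\varepsilon^2+O(\varepsilon^3).$$
By (5.1), it exceeds $1$ for large $N$. Fix such an $N$, and then take $\tau$ small. The derivative of the iteration map has spectral radius greater than $1$. A fixed point of a smooth map with this property is unstable (Ref. 14, Theorem 5.1.5). □

Algorithm A2′ allows the number $k_n$ of sweeps to depend on the iteration. A lower bound on $k_n$ does not ensure stability.

**Corollary 5.1** *For all $c,\rho>0$ and $k\ge1$, there is a finite-dimensional problem with a stationary point that satisfies $(\mathcal S)$ for every $\kappa$ and is unstable for some periodic sequence $k_n\in\{k,k+1\}$. The constants $r^*,\kappa_0,c_0,\lambda_1$ and the bound on $\|y^*\|+\|\xi^*\|$ are independent of $c$.*

*Proof* - Use the preceding data, without requiring (5.1), and with $U_{ad}=\{v^*\}$. Then $b\equiv0$, so $(\mathcal S)$ holds for every $\kappa$. Let $\gamma=\rho/c$. In the limit $\tau\to0$, an iteration with $j$ sweeps acts on $(a,\beta)$ by
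$$T_j=I+2\varepsilon\begin{pmatrix}0&-j\\ \gamma&0\end{pmatrix}+O(\varepsilon^2).$$
For $n_j=\lfloor\pi/(4\varepsilon\sqrt{j\gamma})\rfloor$, we have, as $\varepsilon\to0$,
$$T_j^{n_j}\to\begin{pmatrix}0&-\sqrt{j/\gamma}\\ \sqrt{\gamma/j}&0\end{pmatrix}.$$
The spectral radius of $T_{k+1}^{n_{k+1}}T_k^{n_k}$ thus tends to $\sqrt{(k+1)/k}>1$. Take $N$ large and $\tau$ small, and apply the instability criterion to one period. □

## 6 Conclusions

Under $(\mathcal S)$, an active nonconvex constraint does not prevent Algorithm A2′ from converging locally in function space with a fixed number of sweeps. For large penalties, any number above $\rho/(4\kappa)$ suffices, and for $\kappa<\nu$ no smaller threshold holds uniformly in the dimension. The relevant constant is the second-order growth $\kappa$, which the bilinear constraint can make much smaller than $\nu$.

These results concern stability and convergence, and they are compatible with the slowdown on finer grids observed in Ref. 1. The examples of Section 5 are discrete, and the one in Theorem 5.1 has a one-dimensional control space. We do not know whether pointwise control bounds allow fewer sweeps.

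## References

1. Bergounioux M., *Use of Augmented Lagrangian Methods for the Optimal Control of Obstacle Problems*, Journal of Optimization Theory and Applications, Vol. 95, pp. 101–126, 1997.
2. Ito K. and Kunisch K., *The Augmented Lagrangian Method for Equality and Inequality Constraints in Hilbert Spaces*, Mathematical Programming, Vol. 46, pp. 341–360, 1990.
3. Fortin M. and Glowinski R., *Méthodes de Lagrangien Augmenté*, Dunod, Paris, 1982.
4. Chen C., He B., Ye Y. and Yuan X., *The Direct Extension of ADMM for Multi-Block Convex Minimization Problems Is Not Necessarily Convergent*, Mathematical Programming, Vol. 155, pp. 57–79, 2016.
5. Xu K. and Wang X., *AI-Assisted Discovery and Construction of a Counterexample to the Convergence of Three-Block ADMM with the Identity Matrix as its Third Constraint Block*, arXiv:2608.14396, 2026.
6. Cai X., Han D. and Yuan X., *On the Convergence of the Direct Extension of ADMM for Three-Block Separable Convex Minimization Models with One Strongly Convex Function*, Computational Optimization and Applications, Vol. 66, pp. 39–73, 2017.
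7. Li M., Sun D. and Toh K.-C., *A Convergent 3-Block Semi-Proximal ADMM for Convex Minimization Problems with One Strongly Convex Block*, Asia-Pacific Journal of Operational Research, Vol. 32, 1550024, 2015.
8. Lin T., Ma S. and Zhang S., *Global Convergence of Unmodified 3-Block ADMM for a Class of Convex Minimization Problems*, arXiv:1505.04252.
9. Cipolla S. and Gondzio J., *Random Multi-Block ADMM: An ALM Based View for the QP Case*, arXiv:2012.09230.
10. Hours J.-H. and Jones C. N., *A Parametric Nonconvex Decomposition Algorithm for Real-Time and Distributed NMPC*, IEEE Transactions on Automatic Control, Vol. 61, pp. 287–302, 2016.
11. Hong M., Luo Z.-Q. and Razaviyayn M., *Convergence Analysis of Alternating Direction Method of Multipliers for a Family of Nonconvex Problems*, SIAM Journal on Optimization, Vol. 26, pp. 337–364, 2016.
12. Ahmad Ali A., Deckelnick K. and Hinze M., *Global Minima for Optimal Control of the Obstacle Problem*, arXiv:1810.08556.
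13. Friedman A., *Variational Principles and Free-Boundary Problems*, Wiley, New York, 1982.
14. Henry D., *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Mathematics, Vol. 840, Springer, Berlin, 1981.
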